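# Convex Envelopes of Generic Bilinear Functions Can Have as Few as $(n!)^{1/2+o(1)}$ Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex envelope of a bilinear function on the $n$-dimensional cube has at most $n!$ facets. For almost every choice of coefficients, the facets project to a triangulation of the cube. We prove that the least number of facets among such generic bilinear functions is $(n!)^{1/2+o(1)}$. With high probability, the bilinear part of a sum of $\lceil\sqrt n\,\rceil$ squares of independent Gaussian linear forms attains this order. With $r\ge\sqrt n$ squares, the number of facets is at most $r^n n^{o(n)}$ with high probability. It follows that some parallelepiped has a Delaunay triangulation with $(n!)^{1/2+o(1)}$ simplices. All results are asymptotic in $n$.

**Keywords:** convex envelope, bilinear function, edge-concave cutting planes, triangulation, global optimisation

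**AMS Subject Classification:** 90C26, 90C20, 52B12, 60D05

## 1. Introduction and Problem Definition

Misener, Smadbeck and Floudas [15] derive cutting planes for quadratic programs by enumerating facets of convex envelopes. They take $n!$, the largest number of simplices in a triangulation of the $n$-cube, as the benchmark for this task. That benchmark is correct in the worst case. This paper determines how far below it a bilinear function in general position can lie.

We consider:

$$f(x)=\sum_{i<j}Q_{i,j}\,x_ix_j,\qquad x\in[0,1]^n. \tag{1}$$

The convex envelope of $f$ is the lower convex hull of its values on $\{0,1\}^n$ [14, 17]. Its facets project to *cells* that subdivide the cube. Let $N(f)$ be the number of facets, and call $f$ *simplicial* if every cell is a simplex. Almost every bilinear function is simplicial (Lemma 3.1), and this is what we mean by generic.

We address two questions: (i) How few facets can a simplicial bilinear function have? and (ii) Which functions come close to the minimum?

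For an $r\times n$ matrix $A$ with columns $a_i$, define:

$$f_A(x)=2\sum_{i<j}(a_i\cdot a_j)\,x_ix_j .$$

On $\{0,1\}^n$, this differs from $|Ax|^2$ by a linear function, so the heights $|Av|^2$ induce the same cells.

**Theorem 1.1:** *Fix $\varepsilon>0$. Let $r=r(n)\ge\sqrt n$ and let $A$ have independent standard Gaussian entries. With probability tending to 1 as $n\to\infty$, the function $f_A$ is simplicial and $N(f_A)\le r^n n^{\varepsilon n}$.*

**Theorem 1.2:** *The minimum of $N(f)$ over simplicial bilinear functions of $n$ variables is $(n!)^{1/2+o(1)}$. For $r=\lceil\sqrt n\,\rceil$, the function $f_A$ has $(n!)^{1/2+o(1)}$ facets with probability tending to 1.*

Section 2 reviews earlier work and Section 3 collects preliminaries. Section 4 develops a way to count cells that may have very small volume, and Section 5 proves a rounding theorem that restricts which simplices can be cells. Section 6 combines the two, and Section 7 concludes.

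## 2. Literature Review

Meyer and Floudas [14] construct envelopes of edge-concave functions through triangulations. Misener et al. [15] extend this method and characterise the bilinear functions whose termwise relaxation is exact. Later work bounds the gap of that relaxation [2] and gives extended formulations for special graphs [7].

The smallest triangulations of the cube are known for $n\le7$ [10]. Haiman's product construction [8], as refined by Orden and Santos [16], gives $O(0.816^n n!)$ simplices. This is the best published bound we know, even without requiring that a bilinear function induce the triangulation. Santos, Schürmann and Vallentin [18] obtain exponential savings for Delaunay triangulations of lattices. The lower bound we use is due to Glazyrin [6].

Our argument adapts the following ideas:

- Proposition 4.2 is a tube-volume argument in the spirit of Federer [5]. Simplices with long edges and small volume are the slivers of mesh generation, where they are treated by perturbation [3].
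- Lemma 4.3 uses the method of Tao and Vu [19] for the distance from a random vector to a subspace.
- Exponentially accurate rounding of the centre of the cube is known for one random linear form [11] and for several Gaussian forms [20]. Theorem 5.1 treats all points with enough fractional coordinates simultaneously, and preserves the mean exactly.
- Its proof uses logistic random weights [1], digit-by-digit rounding [13], and Fourier estimates of the kind used for discrepancy [9].

## 3. Facets as Simplices of the Cube

**Lemma 3.1:** *Almost every function (1) is simplicial, and $f_A$ is simplicial almost surely.*

*Proof.* A cell that is not a simplex carries an affine dependency $(\mu_v)$ of minimal support with $\sum\mu_vf(v)=0$. The matrix $\sum\mu_vvv^T$ has zero diagonal. It is nonzero: otherwise, for a coordinate $i$ that varies on the support, $(\mu_vv_i)$ would be a nonzero dependency of smaller support. So $\sum\mu_vf(v)=0$ is a nontrivial polynomial condition on $Q$, and also on $A$. There are finitely many such conditions. $\square$

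A simplicial function has at most $n!$ facets, since every cell has volume at least $1/n!$. We quote the lower bound without proof.

**Theorem 3.2 [6]:** *Every triangulation of $[0,1]^n$ without new vertices has at least $(n+1)^{(n-1)/2}$ simplices.*

**Illustration 3.3:** The function $-\sum_{i<j}x_ix_j$ has envelope $-\sum_{i<j}\min\{x_i,x_j\}$. It is simplicial and has $n!$ facets. The function $\sum_{i<j}x_ix_j$ has only the $n$ cells $k\le\sum x_i\le k+1$. This count is unstable: almost every perturbation of the coefficients is subject to Theorem 3.2.

**Conventions.** Fix $0<\varepsilon<1$, let $n$ be large in terms of $\varepsilon$, and put $L=\ln n$. Implied constants may depend on $\varepsilon$. We assume:

$$\sqrt n\le r\le n/L^{40},$$

because for larger $r$ Theorem 1.1 follows from $N(f_A)\le n!$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The *volume* of a list of vectors is the square root of its Gram determinant. Linearly independent integer vectors have volume at least 1.

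*Table 1. Parameters.*

| Symbol | Value | Role |
|---|---|---|
| $\kappa$ | $rL^{36}$ | threshold for heavy coordinates |
| $\Lambda$ | $2L^{11}$ | logarithmic slack in precision |
| $m_0$ | $2\lceil n/L^{12}\rceil$ | number of discarded columns |
| $b_0,\ b,\ M$ | $\lceil rL^4\rceil,\ \lceil rL^6\rceil,\ rL^9$ | budgets for changing coordinates |

Let $H(x)=\sum_ih(x_i)$, where $h(p)=-p\ln p-(1-p)\ln(1-p)$. Concavity and the inequality $|h(p)-h(p')|\le h(|p-p'|)$ give:

$$|H(x)-H(z)|\le2L\max\{1,|x-z|_1\}. \tag{2}$$

For a full-dimensional 0/1 simplex with barycentre $x$, put $k_i=(n+1)\min\{x_i,1-x_i\}$, a positive integer. Coordinate $i$ is *heavy* if $k_i\ge\kappa$. The simplex is *central* if at least $\varepsilon n$ coordinates are heavy.

**Lemma 3.4:** *A simplicial function has at most $n^{\varepsilon n}(4\kappa)^n$ cells that are not central.*

*Proof.* Distinct cells have distinct barycentres. There are at most $2^n$ choices for the heavy set, $n$ values for each heavy coordinate, and $2\kappa$ values for each other coordinate. $\square$

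We also use three standard concentration inequalities.

**Theorem 3.5 [4, 12]:** *Let $u>0$.*

*(a) An $r\times s$ standard Gaussian matrix has norm above $\sqrt r+\sqrt s+u$ with probability at most $e^{-u^2/2}$.*

*(b) A convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by at least $u$ with probability at most $4e^{-u^2/4}$.*

*(c) If $\xi$ has density proportional to $e^{-U}$ on a convex set and $\nabla^2U\succeq\alpha I$ with $\alpha>0$, then $\mathbb P(|a\cdot(\xi-\mathbb E\xi)|\ge u)\le2e^{-\alpha u^2/(2|a|^2)}$.*

## 4. Counting Cells by Lifted Volume

If every cell had nearly maximal volume, the count would follow by dividing volumes. But one very small singular value can make a cell tiny. We therefore use a larger volume that tolerates a few such directions.

A simplex is *rooted* if the origin is one of its vertices. Let $V$ be the nonsingular 0/1 matrix whose rows are the other vertices $v_1,\dots,v_n$, and put $c=V^{-1}(|Av_j|^2)_{j}$. If the simplex is a cell, then:

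$$|Av|^2\ge c\cdot v\quad\text{for all }v\in\{0,1\}^n,\qquad\text{with equality at }v_1,\dots,v_n. \tag{3}$$

**Definition 4.1:** For $W>0$ and $\rho_1,\dots,\rho_n\in\mathbb R^r$, the *lifted volume* $\operatorname{Vol}_W(V,\rho)$ is the volume of the $n$ vectors:

$$\big(v_j,\ n^{-3/2}W^{-1}\rho_j\otimes v_j\big).$$

For a rooted simplex $S$, we write $\operatorname{Vol}_W(S)$ for its value at $\rho_j=Av_j$. A rooted cell is *$W$-tight* if $|Av_j|\le W$ for all $j$, and $c=A^T\zeta+c^\perp$ for some vectors with $|\zeta|\le W$ and $|c^\perp|\le W^2$.

### 4.1. The Total Lifted Volume

**Proposition 4.2:** *Fix $W\in[e^{-n/r},1]$ and positive integers $K_1,\dots,K_n$. Let $\mathcal C(A)$ be the set of rooted $W$-tight cells with $k_i\le K_i$ for all $i$, taken to be empty if $\|A\|>n$. Then:*

$$\mathbb E\sum_{S\in\mathcal C(A)}\operatorname{Vol}_W(S)\le e^{O(n)}\prod_iK_i .$$

*Proof.* Put $\beta=n^3W^2$. For $S\in\mathcal C(A)$ and $\lambda\in(0,n^{-3})^n$, define:

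$$y=\sum_j\lambda_jv_j,\qquad X=\sum_j\lambda_jv_jv_j^T,\qquad \Phi(S,A,\lambda)=(A-AX,\ c+\beta y).$$

Note that $X\succeq0$ and $\operatorname{tr}X\le1/n$.

*Injectivity.* Suppose that $(S',A',\lambda')$ has the same image, and put $\Delta=A'-A$. Then $A'X'-AX=\Delta$ and $c'-c=-\beta(y'-y)$. Apply the inequalities (3) for each cell at the vertices of the other, with weights $\lambda$ or $\lambda'$, and subtract the equalities:

$$2\langle AX,\Delta\rangle+\operatorname{tr}(\Delta X\Delta^T)-(c'-c)\cdot y\ge0,$$
$$-2\langle A'X',\Delta\rangle+\operatorname{tr}(\Delta X'\Delta^T)+(c'-c)\cdot y'\ge0 .$$

Adding gives $(2-2/n)|\Delta|^2+\beta|y'-y|^2\le0$. So $A=A'$ and $y=y'$. The point $y$ is interior to both cells, whence $S=S'$ and $\lambda=\lambda'$.

*Jacobian.* Fix $S$, write $(A_0,c_0)$ for the image, and let $G$ be the Gram matrix of the vectors $\rho_j=Av_j$. Then:

$$dA_0=dA\,(I-X)-\sum_jd\lambda_j\,\rho_jv_j^T,\qquad V\,dc_0=(2\rho_j\cdot dA\,v_j)_j+\beta VV^Td\lambda .$$

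Taking a Schur complement, the absolute Jacobian is:

$$\det(I-X)^r\;\frac{\det\!\big(\beta VV^T+2\,G\circ V(I-X)^{-1}V^T\big)}{|\det V|},$$

where $\circ$ is the entrywise product. The first factor is at least $(1-1/n)^r\ge1/4$. By the Schur product theorem, the numerator is at least $\beta^n\operatorname{Vol}_W(S)^2$. Since $\operatorname{Vol}_W(S)\ge|\det V|$, the Jacobian is at least $\beta^n\operatorname{Vol}_W(S)/4$.

*Image.* We have:

$$c_0=A_0^T\zeta+XA^T\zeta+c^\perp+\beta y .$$

Here $|XA^T\zeta|\le\sum_j\lambda_j|v_j||\rho_j||\zeta|\le W^2$. Fix a $(W^2/n)$-net of the ball $|\zeta|\le W$ with at most $(3n/W)^r=e^{O(n)}$ points. Since $\|A_0\|\le n$, moving $\zeta$ to the net changes $A_0^T\zeta$ by at most $W^2$.

Let $s=\lceil n^3\sum\lambda_j\rceil\in\{1,\dots,n\}$. Column $i$ of $V$ has at most $K_i$ ones or at most $K_i-1$ zeros. So $n^3y_i$ lies in $[0,K_i]$ or in $[s-K_i,s]$. Hence, given $A_0$, the point $c_0$ lies in one of $e^{O(n)}$ boxes with sides $7K_iW^2$.

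Now integrate the Gaussian density of $A_0$ over the image of $\Phi$. The result is at most $e^{O(n)}W^{2n}\prod K_i$. Because $|A_0|\le|A|$, the density at $A_0$ is at least the density at $A$. By change of variables, the result is therefore at least $\frac14n^{-3n}\beta^n\,\mathbb E\sum\operatorname{Vol}_W(S)$. Finally, $n^{-3n}\beta^n=W^{2n}$. $\square$

### 4.2. The Lifted Volume of a Typical Simplex

**Lemma 4.3:** *Fix the column sums of a central rooted simplex, and let $V$ be a uniform 0/1 matrix with these column sums. With probability at least $1-e^{-4nr\Lambda}$, either $V$ is singular or some $n-m_0$ of its rows have volume at least $n^{-o(n)}\prod_{i\text{ heavy}}\sqrt{k_i}$.*

*Proof.* The columns are independent. Expose them in order, with the heavy ones last. Consider a heavy column $i$ that is not among the final $m_0/2$. Let $E$ be the span of the earlier columns and the all-ones vector, so $E$ has codimension at least $m_0/2$. Call the column *short* if its distance to $E$ is less than $\sqrt{k_i}/(4L^6)$.

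Complementing the column preserves this distance. So assume that it has $pn$ ones, where $p\le1/2$ and $pn\ge k_i-1$. For a vector of independent Bernoulli$(p)$ entries, the expected squared distance to $E$ is at least:

$$p(1-p)m_0/2\ge k_i/(4L^{12}).$$

By Theorem 3.5(b), the median distance is at least $\sqrt{k_i}/(2L^6)-O(1)$. The Bernoulli vector has exactly $pn$ ones with probability at least $1/(n+1)$. By Theorem 3.5(b) again, the column is short with conditional probability at most $e^{-\Omega(\kappa/L^{12})}$.

Thus more than $m_0/2$ columns are short with probability at most $2^ne^{-\Omega(nrL^{12})}\le e^{-4nr\Lambda}$. Otherwise, discard $m_0$ heavy columns, including the short ones and the final $m_0/2$. If $V$ is nonsingular, the columns that are not heavy have volume at least 1. The retained columns then have volume at least:

$$(4L^6)^{-n}n^{-m_0/2}\prod_{i\text{ heavy}}\sqrt{k_i}.$$

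By the Cauchy–Binet formula, some $n-m_0$ rows have at least $2^{-n/2}$ times this volume. $\square$

**Lemma 4.4:** *Let $V$ be a nonsingular 0/1 matrix and let $D_j$ be the largest volume of $n-j$ of its rows. If $\rho$ is uniform on $[-W,W]^{n\times r}$, then with probability at least $1-e^{-4nr\Lambda}$:*

$$\operatorname{Vol}_W(V,\rho)\ge e^{-O(n)}n^{-\varepsilon n/2}D_{m_0}.$$

*Proof.* The sequence $D_jn^{j/2}$ is nondecreasing and lies between 1 and $n^{n/2}$. Hence some $m=2^im_0$ with $0\le i<\lceil1/\varepsilon\rceil$ satisfies:

$$D_{2m}\le n^{\varepsilon n/2}D_m,\qquad D_m\ge n^{-m/2}D_{m_0}. \tag{4}$$

Put $q=\lceil4\Lambda\rceil$, so that $qmL=O(n)$. For a set $I$ of rows, write $\operatorname{vol}(I)$ for its volume.

*Claim.* There are disjoint $m$-sets $I_1,\dots,I_{2q}$ with $\operatorname{vol}(I_l^c)\ge n^{-3qm}D_m$.

Let $Z$ be the union of the sets already chosen, let $z=|Z|\le2qm$, and let $B$ attain $D_m$. Project the rows in $B$ orthogonally to the span of $Z$. This changes their matrix by rank at most $z$, and its singular values are at most $n$. By interlacing, the largest $n-m-z$ singular values after projection have product at least $n^{-z}D_m$. By Cauchy–Binet, some $n-m-z$ projected rows have volume at least $n^{-3z/2}D_m$. Since $\operatorname{vol}(Z)\ge1$, these rows together with $Z$ have at least the same volume. Their complement is the next set, which proves the claim.

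Split the sets into $q$ pairs. Fix a pair $I,I'$ and one of the $r$ coordinates of $\mathbb R^r$. Let $Wu_j$ be that coordinate of $\rho_j$. Let $\pi$ project orthogonally to the rows outside $Y=I\cup I'$. Orthogonal projections do not increase volume, so we may keep only this coordinate and apply $\pi$ to the second component of every lifted vector. This gives:

$$\operatorname{Vol}_W(V,\rho)\ge\operatorname{vol}(Y^c)\,\Big|\bigwedge_{j\in Y}\big(\pi v_j,\ n^{-3/2}u_j\pi v_j\big)\Big| .$$

Take the inner product of the wedge with the unit vector along $\bigwedge_{I}(\pi v_j,0)\wedge\bigwedge_{I'}(0,\pi v_j)$. We obtain $\operatorname{Vol}_W(V,\rho)\ge|p(u)|$, where $p$ is a homogeneous multilinear polynomial of degree $m$ in $(u_j)_{j\in Y}$. By the claim and (4), its coefficient of $\prod_{j\in I'}u_j$ has absolute value:

$$a=n^{-3m/2}\,\frac{\operatorname{vol}(I^c)\operatorname{vol}(I'^c)}{\operatorname{vol}(Y^c)}\ge e^{-O(n)}n^{-\varepsilon n/2}D_{m_0}.$$

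For $u$ uniform on $[-1,1]$, we have $\mathbb E|\alpha u+\alpha'|^{-1/2}\le2|\alpha|^{-1/2}$. Integrating over the variables in $I'$ one at a time gives $\mathbb E|p|^{-1/2}\le2^ma^{-1/2}$. Hence $|p|<e^{-4n}a$ has probability at most $e^{-n}$.

The $qr$ choices of a pair and a coordinate use disjoint variables. They all fail with probability at most $e^{-qrn}$. $\square$

## 5. Rounding with Exponentially Small Error

To apply Section 4 to actual cells, we must show that they are $W$-tight for a nearly optimal $W$. The next theorem supplies this.

**Theorem 5.1:** *With probability $1-o(1)$, the following holds. Every $x\in[0,1]^n$ with at least $\varepsilon n$ coordinates in $[\frac{\kappa}{4n},1-\frac{\kappa}{4n}]$ is a convex combination of vertices $v$ satisfying:*

$$|A(v-x)|\le\exp\big(L^{11}-H(x)/r\big).$$

### 5.1. Regular Matrices

Fix $\lfloor n/b\rfloor$ disjoint *blocks* of $b$ coordinates, and a sufficiently small $\eta=\eta(\varepsilon)>0$. Call $A$ *regular* if:

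- **(R1)** Every column submatrix satisfies $\|A_T\|\le\sqrt r+3\sqrt{|T|L}$.
- **(R2)** If $B$ is a block or $B=\{1,\dots,n\}$, and $1/n\le|\xi|\le e^{2|B|/r}$, then at most $\varepsilon|B|/8$ indices $i\in B$ satisfy $|\sin(\xi\cdot a_i)|<\eta\min\{1,|\xi|\}$.

**Lemma 5.2:** *$A$ is regular with probability $1-o(1)$.*

*Proof.* Theorem 3.5(a) with $u=2\sqrt{|T|L}$ and a union bound give (R1).

For (R2), take an $(\eta/n^2)$-net of the range of $\xi$ with at most $e^{3|B|}$ points. Under (R1), it suffices to prove the assertion on the net with $2\eta$ in place of $\eta$. At a fixed $\xi$, each index satisfies the inequality independently with probability at most $C\eta$, where $C$ is absolute. The failure probability at $\xi$ is at most $2^{|B|}(C\eta)^{\varepsilon|B|/8}\le e^{-4|B|}$ for small $\eta$. Sum over the net and over $B$. $\square$

By (R1), a regular matrix has $|a_i|\le2\sqrt r$ and $\|A\|\le n$. Writing a vector as a convex combination of sparse sign vectors also gives:

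$$|Ad|\le L\max\{r,|d|_1\}\qquad\text{if }|d|_\infty\le1. \tag{5}$$

By (R2) with $|\xi|=1/n$, every unit vector $u$ has $|u\cdot a_i|\ge\eta$ for all but $\varepsilon|B|/8$ indices in $B$. So, for $Y\subseteq B$ with $|Y|\ge\varepsilon|B|/2$:

$$A_YA_Y^T\succeq\tfrac14\varepsilon\eta^2|B|\,I,\qquad A_Y[-1,1]^Y\supseteq\{y:|y|\le\tfrac14\varepsilon\eta|B|\}. \tag{6}$$

The inclusion follows by comparing support functions. In particular, all $r$ singular values of $A$ lie in $[1,n]$.

### 5.2. Vertices Near an Affine Subspace

**Lemma 5.3:** *Let $C$ have $d\ge1$ rows and columns indexed by a set $J$ of size at most $n$. Let $z\in[0,1]^J$. At least $e^{H(z)}n^{-4d}$ points of $\{0,1\}^J$ agree, outside at most $d$ coordinates, with a point of $\{z'\in[0,1]^J:Cz'=Cz\}$.*

*Proof.* Delete dependent rows. Maximise $\theta\cdot z'$ over this polytope, where the $\theta_i$ are independent with $\mathbb P(\theta_i>-s)=e^s/(1+e^s)$. With probability at least $1/2$, all $|\theta_i|\le2L$.

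There is an optimal basis $B$, with basic solution $z'$. Let $s$ be the vector in the row space of $C$ with $s_B=-\theta_B$. Almost surely, each $z'_i$ with $i\notin B$ is the indicator of $\theta_i+s_i>0$.

Fix a basis $B$ and a feasible basic solution $z'$, and condition on $\theta_B\in[-2L,2L]^B$. These sign conditions hold with probability:

$$\prod_{i\notin B}\frac{e^{s_iz_i'}}{1+e^{s_i}}\le(2n^2)^d\prod_{i\in J}\frac{e^{s_iz_i}}{1+e^{s_i}}\le(2n^2)^de^{-H(z)}.$$

Here we used $s\cdot z'=s\cdot z$ and $\ln(1+e^s)-sp\ge h(p)$. So there are at least $\frac12(2n^2)^{-d}e^{H(z)}$ pairs $(B,z')$. Each is determined by $B$ and the vertex obtained from $z'$ by zeroing $B$. There are at most $n^d$ bases. $\square$

### 5.3. Rounding to Constant Precision

Let $\ell=\lceil3\log_2n\rceil$. A *reserve* is a union $R=R_0\cup\dots\cup R_\ell$ of subsets of distinct blocks, each of size at least $\varepsilon b/2$. Its *centre* $z^R$ equals $1/2$ on $R_0$, equals $2^{-j}$ on $R_j$ for $j\ge1$, and vanishes elsewhere.

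**Lemma 5.4:** *Let $A$ be regular, let $R$ be a reserve, and let $|y|\le\varepsilon\eta b/8$. Some 0/1 vector $u$ supported on $R$ satisfies $|A(u-z^R)-y|\le1/8$.*

*Proof.* We first show that, if $R_j\subseteq O\subseteq R$ for some $j$, then:

$$\Big|\sum_{i\in O}\sigma_ia_i\Big|\le\frac1{16}\quad\text{for some signs }\sigma_i=\pm1. \tag{7}$$

Add an independent Gaussian of covariance $n^{-2}I$ to the sum with random signs. Its density at the origin is $(2\pi)^{-r}$ times:

$$\int e^{-|\xi|^2/(2n^2)}\prod_{i\in O}\cos(\xi\cdot a_i)\,d\xi. \tag{8}$$

If (7) fails, then (8) is at most $e^{-\Omega(n^2)}$. We show that it is at least $n^{-3r}/2$.

The region $|\xi|>n^2$ contributes $e^{-\Omega(n^2)}$ in absolute value. By (R2), the region $1/L<|\xi|\le n^2$ contributes at most $(2n^2)^re^{-\Omega(b/L^2)}=e^{-\Omega(rL^4)}$.

For the ball $|\xi|\le1/L$, put $U(s)=-\chi(s)\ln\cos s$. Here $\chi$ is a fixed smooth even cutoff with values in $[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-3/2,3/2]$. Then $e^{-U}\ge|\cos|$ everywhere, $U''\ge1$ on $[-1,1]$, and $U''$ is bounded.

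For $\xi$ in the ball, the set $T=\{i\in O:|\xi\cdot a_i|>1\}$ satisfies $|T|\le\|A_T\|^2/L^2$. By (R1), $|T|\le r$ and $\|A_T\|^2=O(rL)$. So, by (6), the Hessian of $\sum_{i\in O}U(\xi\cdot a_i)$ is at least $rL^5I$ on the ball.

Apply Theorem 3.5(c) to the even weight $\exp(-|\xi|^2/(2n^2)-\sum U(\xi\cdot a_i))$ on the ball. At least three quarters of its mass lies where $T$ is empty, and there it equals the integrand of (8). Elsewhere it dominates the absolute value of that integrand. The ball thus contributes at least half of the total weight. The weight is at least $1/2$ on $|\xi|\le n^{-2}$, so this contribution is at least $n^{-3r}$. This proves (7).

By (6), some $d\in[-1/2,1/2]^{R_0}$ has $Ad=y$. Round $z^R+d$ to multiples of $2^{-\ell}$, which changes its image by at most $1/16$. For $j=\ell,\dots,1$, let $O$ be the set of coordinates that are currently odd multiples of $2^{-j}$. It contains $R_j$, which has not yet changed. Add $2^{-j}\sigma$, with $\sigma$ from (7). The final vector is 0/1, and these steps add an error of at most $1/16$. $\square$

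### 5.4. Rounding to Exponential Precision

Let $\hat A$ be $A$ with each entry rounded down to a multiple of $n^{-2}$. In this subsection we condition on $\hat A$ and assume that its entries lie in $[-n,n]$. The entries of $A$ remain independent and have densities at most $2n^2$.

**Lemma 5.5:** *Fix disjoint coordinate sets $J_0$, $F$, $R$, where $|J_0|\ge\varepsilon n/2$, $|F|=r$, and $R$ is a reserve. Fix a set $P$ of vertices that agree outside $J_0$ and vanish on $R\cup F$. Suppose that $N_0=\lceil2^{-b_0}|P|\rceil\ge n^{3r}$, and put $w=N_0^{-1/r}$.*

*Outside an event of conditional probability $e^{-nL^2}$, the following holds. If $A$ is regular and $t$ satisfies:*

$$|Av+Az^R-t|\le5rL\quad\text{for all }v\in P, \tag{9}$$

*then $|Av'-t|\le2nw$ for some vertex $v'$. This vertex differs from a point of $P$ only on $R\cup F$ and on at most $b_0$ coordinates of $J_0$.*

*Proof. Step 1: the images are spread out.* For each $b_0$-set $T\subseteq J_0$, zero the coordinates $T$ in all points of $P$. Fix a set $P_T$ of $N_0$ of the resulting vertices.

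Consider $r+1$ affinely independent vertices. Their differences have a nonzero integer $r\times r$ minor. So their images lie in a common axis-parallel cube of side $we^{-L^3}$ with probability at most $(4n^2we^{-L^3})^{r^2}$. Summing over $T$ and over tuples in $P_T$, and using $r^2\ge n$, gives at most:

$$2^nN_0\,(4n^2e^{-L^3})^{r^2}\le e^{-nL^3/2}.$$

Exclude this event. An affine space of dimension less than $r$ contains at most $2^r$ vertices. Hence each such cube contains the images of at most $2^r$ points of $P_T$.

Let $\nu_T$ be the law of $Av$ for $v$ uniform on $P_T$, and let $\varphi$ be the Gaussian density of covariance $w^2I$. Summing over a tiling by cubes of side $w$ gives:

$$\|\nu_T*\varphi\|_2^2\le\|\nu_T*\varphi\|_\infty\le N_0^{-1}\big(2\lceil e^{L^3}\rceil\big)^r(3/w)^r\le e^{2rL^3}. \tag{10}$$

*Step 2: high frequencies are small.* Choose $T$ uniformly, choose a uniform point of $P_T$, and fill $T$ with independent fair bits. Let $\mu$ be the law of the image of this vertex, and put $g=\mu*\varphi$. The Cauchy–Schwarz and Maclaurin inequalities give:

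$$|\hat\mu(\xi)|^2\le\mathbb E_T|\hat\nu_T(\xi)|^2\cdot\Big(\frac1{|J_0|}\sum_{i\in J_0}\cos^2\frac{\xi\cdot a_i}2\Big)^{b_0}.$$

By (R2), the last factor is at most $e^{-\eta^2b_0/2}$ for $2\le|\xi|\le2e^{2n/r}$. Since $w\ge2^{-n/r}$, larger frequencies contribute only $e^{-\Omega(n^2)}$ to $\|g\|_2^2$.

Write $g=g_0+g_1$, where $g_0$ is the Fourier projection to $|\xi|\le2$. Plancherel's theorem and (10) give:

$$\|g_1\|_2^2\le e^{-\Omega(rL^4)}. \tag{11}$$

*Step 3: one ball is almost covered.* By (5) and (9), the support of $\mu$ lies within $2b_0L$ of $t-Az^R$. At least half of the mass of $g$ lies within $2b_0L+1$ of that point, so $\|g\|_2^2\ge2n^{-r}$. Therefore:

$$\|g_0\|_\infty\ge\int gg_0=\|g\|_2^2-\|g_1\|_2^2\ge n^{-r}.$$

Let $y^*$ maximise $|g_0|$. Bernstein's inequality for band-limited functions gives $|\nabla g_0|\le2\|g_0\|_\infty$. So $|g_0|\ge n^{-r}/2$ on the ball $B(y^*,1/4)$. By (11), $g\ge n^{-r}/4$ on this ball outside a set of measure $e^{-\Omega(rL^4)}$.

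Let $E$ be the $nw$-neighbourhood of the support of $\mu$. Outside $E$ we have $g\le2^ne^{-n^2/2}$. Thus $B(y^*,1/4)\setminus E$ has measure $e^{-\Omega(rL^4)}$. In particular, the ball meets $E$, so $|y^*-(t-Az^R)|\le2b_0L+1$.

*Step 4: every target is reached.* Let $E'$ be the union of the sets $E+Au$ over all 0/1 vectors $u$ supported on $R$. Round $t$ to a nearest $\tilde t\in w\mathbb Z^r$. Cover $B(\tilde t,2\sqrt r)$ by at most $n^r$ balls of radius $1/8$.

For each centre $t'$, the vector $y=t'-y^*-Az^R$ has norm at most $3b_0L\le\varepsilon\eta b/8$. By Lemma 5.4, $B(t',1/8)\subseteq Au+B(y^*,1/4)$ for some $u$. Hence the set:

$$Z(\tilde t)=B(\tilde t,2\sqrt r)\setminus E'$$

has measure at most $e^{-2rL^3}$.

For a fixed grid point $\tilde t$, the set $Z(\tilde t)$ does not depend on the columns in $F$. Consider the event that it has measure at most $e^{-2rL^3}$ and contains $\tilde t-a_i$ for every $i\in F$. Its probability is at most:

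$$\big((2n^2)^re^{-2rL^3}\big)^r\le e^{-nL^3}.$$

Exclude this event for all $e^{O(n)}$ grid points of norm at most $n^2$, which include every $\tilde t$ arising above. Then $\tilde t-a_i\in E'$ for some $i\in F$, and this yields $v'$. $\square$

### 5.5. Proof of Theorem 5.1

Given $\hat A$, consider all sets:

$$P=\{v\in\mathcal F:\ |\hat Av-\hat y|\le3rL,\ \ p\cdot v\ge p_0\}. \tag{12}$$

Here $\mathcal F$ is the vertex set of a face with free coordinates $J_0$ that vanishes on $R\cup F$. The entries of $\hat y$, $p$ and $p_0$ are integers of absolute value at most $n^2$. Including $J_0$, $F$ and $R$, there are $n^{O(n)}$ choices. So with probability $1-o(1)$, the matrix $A$ is regular and the conclusion of Lemma 5.5 holds for every choice that meets its hypotheses. Fix such an $A$.

Let $x$ be as in the theorem and let $c\in\mathbb R^n$. By separation, it suffices to find a vertex $v'$ with the stated error and with $c\cdot(v'-x)\ge0$.

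*Creating a margin.* Let $x'$ solve the linear program:

$$\max\{c\cdot z:\ z\in[0,1]^n,\ Az=Ax,\ |z-x|_1\le M\}.$$

Duality gives $\xi\in\mathbb R^r$ and $\gamma\ge0$ with the following properties. Writing $\bar c=c-A^T\xi$, the point $x'$ maximises $\bar c\cdot z-\gamma|z-x|_1$ over the cube, and $\gamma|x'-x|_1=\gamma M$. Let $J$ be the set of fractional coordinates of $x'$. Then:

$$\bar c\cdot(x'-x)\ge\gamma M,\qquad|\bar c_i|\le\gamma\quad(i\in J). \tag{13}$$

*Installing a reserve.* At least $\varepsilon n-8Mn/\kappa\ge0.9\,\varepsilon n$ coordinates of $x'$ lie in $[\frac\kappa{8n},1-\frac\kappa{8n}]$. At least $\varepsilon n/(3b)>\ell$ blocks contain $\varepsilon b/2$ or more of them. Among these coordinates, choose a reserve $R$ and a disjoint $r$-set $F$. The rest form a set $Y$ with $|Y|\ge\varepsilon n/2$.

Replace $x'$ by $z^R$ on $R\cup F$. By (5), this changes the image by $O(rL^8)$. By (6), we can cancel the change by moving each coordinate in $Y$ by $O(rL^8/n)$, which keeps it in $[0,1]$. The resulting point $z$ agrees with $x'$ outside $J$ and satisfies:

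$$Az=Ax,\qquad|z-x'|_1=O(rL^8).$$

*Forming the set $P$.* Put $J_0=J\setminus(R\cup F)$. Apply Lemma 5.3 on $J_0$ to $z$ and the $r+1$ rows of $A$ and $\bar c$. Extend the resulting vertices by $z$ outside $J$ and by zero on $R\cup F$. By (2), there are at least $\exp(H(x)-O(rL^{10}))$ of them. Each satisfies:

$$|Av+Az^R-Ax|\le2rL,\qquad\sum_{i\in J_0}\bar c_i(v_i-z_i)\ge-\gamma(r+1).$$

Let $\hat y$ be a nearest integer vector to $Ax-Az^R$. Let $p$ be a nearest integer vector to $n\bar c/\gamma$ on $J_0$ and zero elsewhere, with $p=0$ if $\gamma=0$. Let $p_0$ be the least value of $p\cdot v$ on these vertices. The set $P$ in (12) contains them all, and every $v\in P$ satisfies:

$$|Av+Az^R-Ax|\le4rL,\qquad\sum_{i\in J_0}\bar c_i(v_i-z_i)\ge-\gamma(r+3). \tag{14}$$

Since $H(x)\ge\varepsilon\kappa/4$, we have $N_0\ge n^{3r}$. Also $w\le\exp(O(L^{10})-H(x)/r)$.

*Rounding.* Apply Lemma 5.5 with $t=Ax+2nw\,\xi/|\xi|$, or with $t=Ax$ if $\xi=0$. The vertex $v'$ satisfies $\xi\cdot A(v'-x)\ge0$ and:

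$$|A(v'-x)|\le4nw\le\exp(L^{11}-H(x)/r).$$

By (13) and (14):

$$\bar c\cdot(v'-x)\ge\gamma\big(M-|z-x'|_1-(r+3)-b_0-|R|-|F|\big)\ge0 .$$

Adding the two inequalities gives $c\cdot(v'-x)\ge0$. $\square$

## 6. The Number of Facets

### 6.1. Proof of Theorems 1.1 and 1.2

Let $\mathcal E$ be the event that $f_A$ is simplicial, the singular values of $A$ lie in $[1,n]$, and the conclusion of Theorem 5.1 holds. It has probability $1-o(1)$. For a central simplex with barycentre $x$, put:

$$W(x)=\exp\big(\Lambda-\lfloor H(x)\rfloor/r\big)\in[e^{-n/r},1].$$

**Lemma 6.1:** *On $\mathcal E$, every central rooted cell is $W(x)$-tight.*

*Proof.* Put $w=\exp(L^{11}-H(x)/r)$, so $w\le1/(2n)$. For $|u|\le1/(2n)$, Theorem 5.1 applies to $x+u$, with error at most $2w$ by (2). Averaging (3) over that convex combination, and over the vertices $v_0=0,v_1,\dots,v_n$ of the cell, gives:

$$c\cdot(x+u)\le|A(x+u)|^2+4w^2,\qquad c\cdot x=|Ax|^2+\frac1{n+1}\sum_{j=0}^n|A(v_j-x)|^2 .$$

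Taking $u=0$ shows that $|A(v_j-x)|\le2w\sqrt{n+1}$ for all $j$. Hence $|Ax|\le nw/4$ and $|Av_j|\le nw$. Subtracting the two relations gives:

$$c\cdot u\le\tfrac12nw|Au|+|Au|^2+4w^2 .$$

Write $c=A^T\zeta+c^\perp$ with $c^\perp\in\ker A$. Taking $u$ along $c^\perp$ gives $|c^\perp|\le8nw^2$. If $\zeta\ne0$, take $u$ in the row space with $Au=w\zeta/|\zeta|$. Then $|u|\le w$, and we get $|\zeta|\le nw$. The lemma follows because $W(x)\ge nw$. $\square$

Call a central rooted simplex *exceptional* if $|Av_j|\le W(x)$ for all $j$ and:

$$\operatorname{Vol}_{W(x)}(S)<n^{-\varepsilon n}\prod_{i\text{ heavy}}\sqrt{k_i}. \tag{15}$$

**Lemma 6.2:** *The expected number of exceptional simplices is at most 1.*

*Proof.* Fix the barycentre $x$, and hence the column sums and $W=W(x)$. There are at most $e^{(n+1)H(x)}$ matrices $V$. By Lemmas 4.3 and 4.4, a uniform $V$ and a uniform $\rho\in[-W,W]^{n\times r}$ give a nonsingular matrix satisfying (15) with probability at most $2e^{-4nr\Lambda}$.

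For each nonsingular $V$, the density of $(Av_1,\dots,Av_n)$ is at most 1, since $|\det V|\ge1$. The expected count for this barycentre is therefore at most:

$$e^{(n+1)H(x)}\,(2W)^{nr}\cdot2e^{-4nr\Lambda}\le e^{-nr\Lambda}.$$

There are at most $n^n$ barycentres. $\square$

*Proof of Theorem 1.1.* Classify central rooted cells by $W(x)$ and by the powers of two $K_i$ with $K_i/2<k_i\le K_i$. There are $n^{o(n)}$ classes. On $\mathcal E$, each of these cells is tight by Lemma 6.1. If it is not exceptional, then $\sqrt n\le\kappa$ gives:

$$\operatorname{Vol}_{W(x)}(S)\ge n^{-\varepsilon n}(2\kappa)^{-n}\prod_iK_i .$$

Proposition 4.2 and Lemma 6.2 now give:

$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\#\{\text{central rooted cells}\}\big]\le r^nn^{\varepsilon n+o(n)}.$$

Reflecting a coordinate, $x_i\mapsto1-x_i$, corresponds to negating $a_i$, up to an affine change of the heights. It preserves the law of $A$, the event $\mathcal E$, and centrality. So the same bound holds for the central cells through each of the $2^n$ vertices.

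By Lemma 3.4, $\mathbb E[\mathbf 1_{\mathcal E}N(f_A)]\le r^nn^{\varepsilon n+o(n)}$. Markov's inequality gives $N(f_A)\le r^nn^{2\varepsilon n}$ with probability $1-o(1)$. Replace $\varepsilon$ by $\varepsilon/2$. $\square$

*Proof of Theorem 1.2.* Take $r=\lceil\sqrt n\,\rceil$ and let $\varepsilon$ tend to zero sufficiently slowly in Theorem 1.1. Theorem 3.2 gives the matching lower bound. $\square$

### 6.2. Consequences

**Corollary 6.3:** *On every full-dimensional box, there is a nonempty open set of bilinear functions whose convex envelopes have $(n!)^{1/2+o(1)}$ facets. For these functions, all facets can be listed in $(n!)^{1/2+o(1)}$ arithmetic operations.*

*Proof.* Rescale the cube. The functions inducing a given triangulation satisfy finitely many strict linear inequalities, so they form an open set.

A first cell is found by at most $n+1$ ratio tests over the $2^n$ vertices. Each neighbour of a cell is found by one more. The adjacency graph of the cells is connected, so a search costs $2^nn^{O(1)}N(f)$ operations. $\square$

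**Corollary 6.4:** *Some $n$-dimensional parallelepiped has a vertex set whose Delaunay subdivision is a triangulation with $(n!)^{1/2+o(1)}$ simplices.*

*Proof.* Take $A$ from Theorem 1.2 and a square matrix $B$ with $B^TB=A^TA+I$. On the vertices, $|Bv|^2$ and $|Av|^2$ differ by a linear function. So $B$ maps the cells of $f_A$ to the Delaunay cells of $B\{0,1\}^n$. $\square$

Orden and Santos [16] ask whether the $n$th root of the ratio between the smallest triangulation size and $n!$ tends to zero. Theorem 1.2 shows that it does, even among triangulations induced by bilinear functions.

## 7. Conclusion

The number of facets of a generic bilinear envelope ranges from $(n!)^{1/2+o(1)}$ to $n!$. The upper end is attained by functions whose termwise relaxation is already exact. The lower end is attained by random sums of $\lceil\sqrt n\,\rceil$ squares.

The estimates need very large $n$ and say nothing about the dimensions 3–7 used for cut generation in [15]. Nor do they give a polynomial-time method for finding a single cut. The proof does not cover fewer than $\sqrt n$ squares, or independent Gaussian coefficients $Q_{i,j}$, and we do not know the exponent in either case.
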